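# Shallow Neural Networks with Channel Attention Learn Low-Degree Spherical Polynomials at the Exact Minimax Risk with Asymptotically Minimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression of a polynomial of unknown degree $\ell_0=\Theta(1)$ on the unit sphere in $\mathbb R^d$ by a two-layer neural network (NN) with channel attention. Let $r_0=\Theta(d^{\ell_0})$ be the dimension of the space of such polynomials, $n$ the sample size and $\sigma^2$ the noise variance. Yang showed that gradient descent (GD) attains risk $O(r_0/n)$ at width $m\gtrsim n^4\log n/d^{2\ell_0}$, provided that no harmonic coefficient of the target is small. We determine the optimal risk and the optimal width, both with their leading constants. For every fixed $\alpha>0$, $\ell_0\ge3$ and large $d$, GD on both layers learns every such polynomial with risk at most $(1+\alpha)\sigma^2r_0/(n-r_0)$, in logarithmically many steps, once $n\ge(1+\alpha)r_0$ and $m\ge(1+\alpha)r_0/d$. No estimator has a better leading constant, and at width $(1-\alpha)r_0/d$ some targets are at constant distance from every network. If the first layer is random and fixed, the sharp width threshold is $r_0$, for every $\ell_0\ge1$. The main ingredient is an initialization that has zero output and wastes only a small fraction of the parameters. It also shows that, in fixed degree at least three, the maximal real Waring rank is asymptotic to the generic rank.

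## 1 Introduction

Why neural networks trained by gradient methods generalize, and how large they must be to do so, are basic questions in learning theory. The most complete answers concern networks whose weights remain near their initial values. Training is then governed by the Neural Tangent Kernel (NTK) [3, 4, 5].

Low-degree polynomials on the sphere are the standard test case. Random feature models need about $d^{\ell_0}$ neurons to fit all polynomials of degree $\ell_0$, and linearized networks need about $d^{\ell_0-1}$ [6, 7]. Guarantees at nearly optimal network size appear in [8, 9], and [10] treats polynomials with an additional sparse term. These results identify exponents, up to logarithmic or small polynomial factors.

The work closest to ours is Yang [1]. It introduces a two-layer NN whose activation has one attention weight for each harmonic degree up to $L$, and proves that GD attains the minimax rate $O(d^{\ell_0}/n)$ without knowledge of $\ell_0$. Yang and Li [2] later obtained this rate, up to a confidence factor, for a ReLU network trained by projected GD. In both papers the width is a large power of $n$, the sample size must far exceed $d^{\ell_0}$, and the constant in the risk is unspecified.

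Our main result, Theorem 4.1, removes these three limitations for the network of [1], along with the condition on the target's coefficients. It needs only $1+\alpha$ parameters and $1+\alpha$ samples per degree of freedom of the target. Theorem 4.2 shows that the risk and the width are both asymptotically optimal.

**Role of the First Layer in Our Method.** A trainable neuron has $d$ free parameters, so the natural goal is width $r_0/d$. A local analysis of GD needs a small initial output and a Jacobian of full rank. The usual way to get zero output is to duplicate each neuron with the opposite sign [4]. The two copies have the same tangent space, so this method cannot go below width about $2r_0/d$. We replace pairs by *null clusters*. These are configurations of distinct neurons whose outputs cancel exactly, while their tangent spaces span almost the largest possible dimension.

Section 2 gives the setup, Section 3 the training algorithm and Section 4 the results. Section 5 states the key steps, which are proved in the appendix.

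**Notations.** For functions, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution on $\mathbb S^{d-1}$. For vectors and tensors it is the Euclidean norm, and for operators the spectral norm. $\mathbb P_U$ is the orthogonal projection onto $U$, $\nabla_{\mathbb S}$ is the spherical gradient, and $[n]=\{1,\dots,n\}$. The positive constants $c,C$ may change from line to line. They, and the meaning of "large $d$", depend only on $\ell_0$, on fixed accuracy parameters such as $\alpha$, and, where noise is involved, on the ratio $\sigma_0/\sigma$ defined below.

## 2 Problem Setup

### 2.1 Two-Layer Neural Network with Channel Attention

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with dimension $N_\ell$ and orthonormal basis $\{Y_{\ell j}\}$. The polynomials of degree at most $k$ on the sphere form the space $\mathcal P_k=\bigoplus_{\ell\le k}\mathcal H_\ell$, of dimension $D_k$. We put $r_0=D_{\ell_0}$.

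The network of [1] is
$$
f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma_\tau\Big(x,\frac{q_r}{\|q_r\|}\Big),\qquad
\sigma_\tau(x,q)=\sum_{\ell=0}^L\frac{\tau_\ell}{N_\ell}\sum_{j=1}^{N_\ell}Y_{\ell j}(x)Y_{\ell j}(q).\tag{1}
$$
Here $Q=(q_r)$ is the first layer, $a$ is the second layer, and $\tau$ holds the channel attention weights. Channel $\ell$ is a Gegenbauer polynomial in $\langle x,q\rangle$. In [1] the $q_r$ are fixed unit vectors. We write the normalization explicitly so that they can be trained.

### 2.2 The Regression Problem

We observe $y_i=f^*(x_i)+w_i$ for $i\in[n]$. The features $S=(x_i)$ are i.i.d. uniform on $\mathbb S^{d-1}$. The noise variables are i.i.d., independent of $S$, and sub-Gaussian with mean zero, variance $\sigma^2>0$ and variance proxy $\sigma_0^2$. The target $f^*$ is an arbitrary element of $\mathcal P_{\ell_0}$, and the risk of an estimator $\hat f$ is $\|\hat f-f^*\|^2$.

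Write $f(S)=(f(x_i))_{i\le n}$, and let $H_k$ be the orthogonal projection of $\mathbb R^n$ onto $\{p(S):p\in\mathcal P_k\}$. Put
$$
\phi(x)=(Y_{\ell j}(x))_{\ell\le\ell_0,\,j}\in\mathbb R^{r_0},\qquad \Sigma=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .
$$

**The minimax benchmark.** Under Gaussian noise, the minimax expected risk over an $r_0$-dimensional linear model is at least $\sigma^2r_0/(n-r_0+1)$ [12]. Theorem 4.2(a) gives a version of this bound in probability.

## 3 Training the Two-Layer Neural Network by Gradient Descent

The algorithm takes a slack $\alpha\in(0,1]$ and a number of steps $T$. It uses a constant $\gamma$ that depends only on $\alpha$. For each candidate degree $k$ it also uses constants $\eta_k,A_k$ that depend only on $(k,\alpha)$. These constants are fixed in Section C.1. The loss is $\frac1{2n}\|f(S)-y\|^2$.

**Null Clusters.** Let $k\ge3$ and $b=2\lceil4k/\alpha\rceil$. Define $s\in\mathbb R^b$ by $s_i=(-1)^i$, and consider the unit vectors
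$$
z_i=\frac{e_i-s_is/b}{\sqrt{1-1/b}}\in\mathbb R^b,\qquad i\in[b].
$$
They satisfy
$$
\sum_is_i=0,\qquad\sum_is_iz_i=0,\qquad\sum_iu_iz_i=\frac{u}{\sqrt{1-1/b}}\quad\text{for }u\perp s.\tag{2}
$$
Split $\mathbb R^d=U\oplus V$, where $U$ consists of $k-1$ coordinate blocks of size $b$. The null cluster consists of the $b^{k-1}$ unit vectors and signs
$$
z_{\mathbf i}=\frac{(z_{i_1},\dots,z_{i_{k-1}},0)}{\sqrt{k-1}},\qquad s_{\mathbf i}=s_{i_1}\cdots s_{i_{k-1}},\qquad\mathbf i\in[b]^{k-1}.
$$

**Training Stage One: GD for Each Candidate Degree.** For a candidate $k$, set $\tau_\ell=0$ for $\ell>k$. There are two modes.

- *Mode I (both layers are trained).* Set $\tau_\ell=N_\ell\Lambda_\ell^{-1/2}$ for $\ell\le k$, where $\Lambda_\ell=1+\ell(\ell+d-2)$. Delete fewer than $b^{k-1}$ neurons so that $m=Gb^{k-1}$ for an integer $G$. Draw independent Haar orthogonal matrices $O_1,\dots,O_G$. Initialize neuron $(g,\mathbf i)$ at $q=O_gz_{\mathbf i}$ and $a=As_{\mathbf i}$, where $A=A_k(1+\|y\|/\sqrt n)$. Use learning rate $\eta_k$ for $a$ and $\eta_k/A^2$ for $Q$.
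- *Mode II (the first layer is fixed, as in [1]).* Set $\tau_\ell=N_\ell$ for $\ell\le k$. Draw the $q_r$ i.i.d. uniformly, and train $a$ from zero with learning rate $\eta_k$.

Let $f_k\in\mathcal P_k$ be the network after $T$ steps of GD. A run in which some $q_r$ becomes zero returns $f_k=0$.

**Training Stage Two: Selecting the Channels.** Let $\mathcal K$ be the set of $k\in[L]$ with $(1+\gamma)D_k<n$. In Mode I we also require $k\ge3$, $(k-1)b<d$ and $b^{k-1}\le m$, so that the initialization is defined. We select
$$
\hat\ell\in\operatorname*{argmin}_{k\in\mathcal K}\ \frac{\|y-f_k(S)\|^2}{n-(1+\gamma)D_k}.\tag{3}
$$
This is Theil's residual variance criterion [15] with a slightly inflated dimension; see [16] for related penalties. It replaces the thresholded gradient step on $\tau$ used in [1], and requires neither the noise level nor a lower bound on the signal.

> **Algorithm 1.** For each $k\in\mathcal K$, initialize the network and run $T$ steps of GD to obtain $f_k$. Return $\hat f=f_{\hat\ell}$, with $\hat\ell$ given by (3).

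## 4 Main Result

**Theorem 4.1.** Fix $\alpha\in(0,1]$. In Mode I, fix $\ell_0\ge3$ and let $m^*=r_0/d$. In Mode II, fix $\ell_0\ge1$ and let $m^*=r_0$. Let $d$ be large, and let $L\ge\ell_0$ and $f^*\in\mathcal P_{\ell_0}$ be arbitrary. Suppose that
$$
m\ge(1+\alpha)m^*,\qquad n\ge(1+\alpha)r_0,\qquad T\ge C\log\Big(\frac n{r_0}\Big(1+\frac{\|f^*\|^2}{\sigma^2}\Big)\Big).
$$
Then, with probability at least $1-e^{-cr_0}-\exp\big(-c(d^{1/5}+\min\{m/m^*,n/r_0\})\big)$, Algorithm 1 returns a network with
$$
\|\hat f-f^*\|^2\le(1+\alpha)\frac{\sigma^2r_0}{n-r_0}.\tag{4}
$$

The leading constant in (4) and both width thresholds are optimal.

**Theorem 4.2.** Fix $\ell_0\ge1$ and $\alpha\in(0,1)$, and let $d$ be large.

(a) Let the noise be Gaussian and $n\ge(1+\alpha)r_0$. For every estimator $\hat f$ there is $f^*\in\mathcal P_{\ell_0}$ with $\|f^*\|^2\le C\sigma^2r_0/n$ such that $\|\hat f-f^*\|^2\ge(1-\alpha)\sigma^2r_0/(n-r_0)$ with probability $1-o(1)$.

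(b) If $m\le(1-\alpha)r_0/d$, there is $f^*\in\mathcal H_{\ell_0}$ of norm one such that $\|f-f^*\|^2\ge c$ for every network (1), whatever $L,\tau,a,Q$ are.

(c) If $m\le(1-\alpha)r_0$ and $Q$ is drawn as in Mode II, there is $f^*\in\mathcal H_{\ell_0}$ of norm one such that, with probability $1-o(1)$ over $Q$, the same bound holds for all $L,\tau,a$.

Table 1 compares Theorem 4.1 with the earlier guarantees at the minimax rate.

**Table 1.** Dependence on the confidence level is suppressed. Our step counts are per candidate degree, and there are at most $L$ candidates.

| Result | Width | Sample size | Steps | Risk |
|---|---|---|---|---|
| [1, Theorems 3.1, 4.1] | $\gtrsim n^4\log n/d^{2\ell_0}$ | $\gtrsim d^{2\ell_0+L}$ | $\asymp n/d^{\ell_0}$ | $O(d^{\ell_0}/n)$ |
| [2, Theorem 3.1], ReLU | $\gtrsim(n/d^{\ell_0})^{25/2}d^{5/2}$ | $\gtrsim d^{2\ell_0}$ | $\asymp n/d^{\ell_0}$ | $O(d^{\ell_0}/n)$ |
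| Theorem 4.1, Mode II | $(1+\alpha)r_0$ | $(1+\alpha)r_0$ | $O(\log(n/r_0))$ | $(1+\alpha)\frac{\sigma^2r_0}{n-r_0}$ |
| Theorem 4.1, Mode I | $(1+\alpha)r_0/d$ | $(1+\alpha)r_0$ | $O(\log(n/r_0))$ | $(1+\alpha)\frac{\sigma^2r_0}{n-r_0}$ |

The sample size in the first row is implicit in [1]. That paper assumes that the coefficients of $f^*$ satisfy $\sum N_\ell\beta_{\ell j}^2\le\gamma_0^2$ and $N_\ell\beta_{\ell j}^2\ge\beta_0^2$, which forces $\gamma_0^2\ge r_0\beta_0^2$. Its selection theorem requires $n\gtrsim(\gamma_0/\beta_0)^4D_L$, and hence $n\gtrsim r_0^2D_L$. Our conditions involve no individual coefficient and do not depend on $L$.

For example, take a cubic target of bounded norm and $\sigma=\Theta(1)$. To reach risk $\varepsilon$, the width condition of [1] asks for at least order $d^6/\varepsilon^4$ neurons. Mode I uses about $(1+\alpha)d^2/6$ neurons for every $\varepsilon$.

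The restriction $\ell_0\ge3$ in Mode I is necessary. The degree-two component of (1) is given by a matrix $\sum_rc_r(q_rq_r^\top-I/d)$ with unit vectors $q_r$. This matrix has an eigenvalue of multiplicity at least $d-m$. A generic quadratic therefore needs $d-1$ neurons, whereas $r_0/d\sim d/2$.

Our initialization also has an algebraic consequence.

**Corollary 4.3.** Fix $k\ge3$. As $d\to\infty$, every real homogeneous polynomial of degree $k$ in $d$ variables is a real linear combination of at most $(1+o(1))\frac1d\binom{d+k-1}{k}$ $k$-th powers of real linear forms.

For large $d$, the generic complex Waring rank is $\lceil\frac1d\binom{d+k-1}k\rceil$ [14], so the leading constant is optimal. The best earlier asymptotic bound we know for all forms in this regime is twice the generic rank, due to Blekherman and Teitler [13].

## 5 Roadmap of Proofs

Only the run with $k=\ell_0$ has to be analyzed. We assume $k=\ell_0$ below, except in Theorem 5.5 and its proof.

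### 5.1 The Tangent Form

Write the network as $f=\langle\theta,\phi\rangle$. In Mode I,
$$
\theta=\frac1{\sqrt m}\sum_ra_r\psi(q_r),\qquad\psi(q)=\big(\Lambda_\ell^{-1/2}Y_{\ell j}(q/\|q\|)\big)_{\ell\le k,\,j}.
$$
In the variables $\omega=\big(a-a(0),\,A(Q-Q(0))\big)$, training is GD from $\omega=0$ with the single learning rate $\eta_k$. Let $J(\omega)$ be the Jacobian of $\theta$ with respect to $\omega$. For $v\in\mathbb R^{r_0}$ and $p=\langle v,\psi\rangle\in\mathcal P_k$, we have
$$
\|v\|^2=\|p\|_{H^1}^2:=\mathbb E\big[p^2+\|\nabla_{\mathbb S}p\|^2\big],\qquad
\|J(0)^\top v\|^2=\mathcal Q(p):=\frac1m\sum_r\big(p^2+\|\nabla_{\mathbb S}p\|^2\big)(q_r(0)).\tag{5}
$$
We call $\mathcal Q$ the tangent form. In Mode II we take $\omega=a$. The Jacobian is then constant, and $JJ^\top=\frac1m\sum_r\phi(q_r)\phi(q_r)^\top$.

### 5.2 Detailed Roadmap and Key Results

We first show that one cluster has zero output and detects many coefficients of top degree. Fix an orthonormal basis of $V$. In each block of $U$, fix an orthonormal basis of $\{\mathbf 1,s\}^\perp$. Let $W$ be the span of the tensors
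$$
\sqrt{k!}\,\operatorname{Sym}(v\otimes u_1\otimes\dots\otimes u_{k-1}),\tag{6}
$$
where $v$ runs over the basis of $V$, $u_t$ runs over the basis in block $t$, and $\operatorname{Sym}$ averages over permutations of the factors. These tensors are orthonormal, so
$$
\dim W=(d-(k-1)b)(b-2)^{k-1}.
$$
This is close to $db^{k-1}$, the number of parameters in the cluster.

**Theorem 5.1.** Let $p$ be a polynomial on $\mathbb R^d$ of degree at most $k$, where $k\ge3$. Write its homogeneous part of degree $k$ as $\langle M,x^{\otimes k}\rangle$ with $M$ symmetric. Then
$$
\text{(a)}\ \ \sum_{\mathbf i}s_{\mathbf i}\,p(z_{\mathbf i})=0,\qquad\qquad
\text{(b)}\ \ \sum_{\mathbf i}\|\nabla_{\mathbb S}p(z_{\mathbf i})\|^2\ge\frac{k!}{(k-1)^{k-1}}\|\mathbb P_WM\|^2 .
$$

Next, randomly rotated clusters give a well-conditioned Jacobian just above the parameter count.

**Theorem 5.2.** In Mode I, let $m\ge(1+\alpha)m^*$ and let $d$ be large. With probability at least $1-\exp(-c(d^{1/5}+m/m^*))$,
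$$
c\|p\|_{H^1}^2\le\mathcal Q(p)\le C\|p\|_{H^1}^2\qquad\text{for all }p\in\mathcal P_k .
$$
The constants depend only on $(k,\alpha)$.

The training features obey a similar estimate. Put $\lambda=\frac12(1-(1+\alpha)^{-1/2})^2$.

**Theorem 5.3.** Fix $\zeta\in(0,1)$. Let $n\ge(1+\alpha)r_0$ and let $d$ be large. With probability at least $1-\exp(-c(d^{1/5}+n/r_0))$,
$$
\lambda I\preceq\Sigma\preceq5I,\qquad\Big|\frac{\operatorname{tr}\Sigma^{-1}}n-\frac{r_0}{n-r_0}\Big|\le\frac{\zeta r_0}{n-r_0}.\tag{7}
$$

Together these estimates make GD converge geometrically to the least squares polynomial.

**Theorem 5.4.** Suppose that $m\ge r_0/d$, $\|\Sigma\|\le5$, and
$$
\mu I\preceq\Sigma^{1/2}J(0)J(0)^\top\Sigma^{1/2}\preceq\mu^{-1}I
$$
for some $\mu\in(0,1]$. If $\eta_k=\mu$ and $A_k$ is large enough in terms of $(k,\mu)$, then for every $T$,
$$
\|f_k(S)-H_ky\|^2\le e^{-\mu^2T}\|y\|^2 .
$$

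Finally, channel selection preserves the leading constant, whether or not the other runs converge.

**Theorem 5.5.** There is $\gamma=\gamma(\alpha)\in(0,\alpha/2]$ with the following property. Let $d$ be large, $n\ge(1+\alpha)r_0$ and $\ell_0\in\mathcal K$. Let $S$ satisfy (7) with $\zeta=\gamma$. With probability at least $1-e^{-cr_0}$ over the noise, rule (3) satisfies (4) for every family $(f_k)_{k\in\mathcal K}$ with $f_k\in\mathcal P_k$ and
$$
\|f_{\ell_0}(S)-H_{\ell_0}y\|^2\le\alpha\gamma\sigma^2r_0/4.\tag{8}
$$

### 5.3 Novel Proof Strategies

First, [1] approximates the infinite-width kernel to an accuracy that shrinks with $n$. We use the finite-width kernel only as a preconditioner, so the width need not grow with $n$.

Second, null clusters remove the factor two of paired initialization. This is the main new idea. Theorem 5.1(a) is a relation of Cayley–Bacharach type [17]. The product structure ensures that this relation in degree $k$ is accompanied by few relations in degree $k-1$, which is the degree of the gradient.

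Third, we do not try to recover $\ell_0$. A channel may be dropped, but only when it is too weak to affect the leading constant. This is why no condition on the coefficients is needed.

## 6 Conclusion

A two-layer NN with channel attention, trained by GD, attains the asymptotically exact minimax risk for low-degree spherical polynomials with asymptotically one parameter per degree of freedom. The results concern fixed degree and large dimension. The attention weights are chosen from training losses, and the first layer stays near a structured initialization. We leave open whether i.i.d. initialization also reaches width $(1+\alpha)r_0/d$.

# Appendix

## A Mathematical Tools

**(T1) Matrix Chernoff inequality [23].** Let $X_i$ be i.i.d. positive semidefinite $D\times D$ matrices with $\mathbb EX_i=I$ and $\|X_i\|\le B$. For $\zeta\in(0,1)$,
$$
\Pr\Big[\Big\|\frac1n\sum_{i\le n}X_i-I\Big\|>\zeta\Big]\le2De^{-\zeta^2n/(3B)}.
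$$

**(T2) Hanson–Wright inequality [24].** For a fixed $H\succeq0$, a number $h\ge\operatorname{tr}H$ and $\xi\in(0,1]$,
$$
\Pr\big[|w^\top Hw-\sigma^2\operatorname{tr}H|>\xi\sigma^2h\big]\le2e^{-c\xi^2h/\|H\|}.
$$

**(T3) Concentration [24].** A $K$-Lipschitz function on $\mathbb S^{d-1}$ deviates from its mean by more than $Kt$ with probability at most $2e^{-cdt^2}$. A function of $n$ independent variables with bounded differences $K$ deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nK^2)}$.

**(T4) Warren's bound, in the form of [25].** If $u\ge v$, then $u$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta u/v)^v$ sign vectors in $\{-,0,+\}^u$.

**(T5)** If the mean of a binomial variable is an integer, it is a median [26]. Among balls of a given radius, a Gaussian measure gives the most mass to the ball centered at its mean [27].

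We also need an estimate of Bai–Yin type [18]. It serves only as a tool, and we include its proof for completeness. The proof is a discrete version of the Fock space model for the free Poisson law [29].

**Proposition A.1.** Fix $C_0$ and $\zeta\in(0,1)$. Let $\Pi_1,\Pi_2,\dots$ be i.i.d. orthogonal projections on a Euclidean space. Let $\mathcal T$ be a subspace and $X_i=B\,\mathbb P_{\mathcal T}\Pi_i|_{\mathcal T}$. Suppose that $\mathbb EX_i=I$, that $B$ and $\dim\mathcal T$ are at most $d^{C_0}$, and that
$$
\Pr\big[\|\Pi_1\Pi_2\|>C_0d^{-1/4}\big]\le C_0e^{-\sqrt d/C_0}.\tag{9}
$$
Let $d$ be large and $n\ge B$. With probability at least $1-\exp(-c(d^{1/5}+n/B))$, the spectrum of $\frac1n\sum_{i\le n}X_i$ lies within $\zeta$ of
$$
\big[(1-\sqrt{B/n})^2,\ (1+\sqrt{B/n})^2\big].
$$

*Proof.* It suffices to obtain distance $O(\zeta)$ for small $\zeta$. Put $\nu=\lceil d^{1/5}\rceil$ and $n'=\lceil\nu B\rceil$. If $n\ge n'$, apply (T1). Assume therefore that $n<n'$. It is then enough to bound the failure probability by $e^{-c\nu}$.

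By (T1) and (9), outside an event of probability $e^{-c\nu}$,
$$
\Big\|\frac1{n'}\sum_{i\le n'}X_i-I\Big\|\le\zeta,\qquad\max_{i<j\le n'}\|\Pi_i\Pi_j\|\le C_0d^{-1/4}.
$$
Condition on such a sample. For $E\subset[n']$ with $|E|\le\nu$, the norm of $\sum_{i\in E}\Pi_i$ equals that of the block matrix $(\Pi_i\Pi_j)_{i,j\in E}$. It is therefore at most $1+\nu C_0d^{-1/4}\le1+\zeta$. Put $Y_i=X_i/n$, $\rho=n/n'$ and $\beta=B/n$. For all such $E$,
$$
\Big\|\sum_{i\in E}Y_i\Big\|\le(1+\zeta)\beta,\qquad(1-2\zeta)I\preceq\rho\sum_{i\in[n']\setminus E}Y_i\preceq(1+\zeta)I.\tag{10}
$$

Let $\delta_1,\dots,\delta_{n'}$ be independent Bernoulli$(\rho)$ variables, and let $Y=\sum_i\delta_iY_i$. The functions $\chi_E=\prod_{i\in E}\frac{\delta_i-\rho}{\sqrt{\rho(1-\rho)}}$ are orthonormal. Let $\mathcal F$ be the space of functions $F=\sum_{|E|\le\nu}F_E\chi_E$ with $F_E\in\mathcal T$, and set $F_E=0$ for $|E|>\nu$. Conditioning on $\delta_i=1$ in the $i$-th term gives
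$$
\mathbb E\langle F,YF\rangle=\sum_i\sum_{E\not\ni i}\big\|\sqrt\rho\,Y_i^{1/2}F_E+\sqrt{1-\rho}\,Y_i^{1/2}F_{E\cup\{i\}}\big\|^2 .
$$
Suppose that $\sum_E\|F_E\|^2=1$. By (10), the squared norms of the first summands add up to a number in $[1-2\zeta,1+\zeta]$. Those of the second summands add up to at most
$$
\sum_E\Big\langle F_E,\sum_{i\in E}Y_iF_E\Big\rangle\le(1+\zeta)\beta .
$$
The triangle inequality now gives $|\mathbb E\langle F,YF\rangle-(1+\beta)|\le h$, where $h=2\sqrt\beta+O(\zeta)$.

Thus multiplication by $\bar Y=Y-(1+\beta)I$, compressed to $\mathcal F$, has norm at most $h$. Let $v\in\mathcal T$ be a fixed unit vector. For $j\le\nu$, the function $\bar Y^jv$ has degree at most $j$ in the $\delta_i$, so it lies in $\mathcal F$. Hence $\mathbb E\|\bar Y^\nu v\|^2\le h^{2\nu}$. Summing over an orthonormal basis and applying Markov's inequality,
$$
\Pr\big[\|\bar Y\|>(1+\zeta)h\big]\le(1+\zeta)^{-2\nu}\dim\mathcal T\le e^{-c\nu}.
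$$

Without the conditioning, $Y$ has the law of $\frac1n\sum_{i\le N}X_i$, where $N$ is an independent binomial variable with mean $n$. The eigenvalues are nondecreasing in $N$. By (T5), each of the events $N\le n$ and $N\ge n$ has probability at least $1/2$. Replacing $N$ by $n$ therefore at most doubles each one-sided failure probability. ∎

## B Technical Background about Harmonic Analysis on Spheres

We use the following standard facts [28], with $k$ fixed.

**(H1)** We have $\sum_jY_{\ell j}^2\equiv N_\ell$, and $N_k\sim D_k\sim d^k/k!$. The spaces $\mathcal H_\ell$ are orthogonal in $H^1$, and $\|p\|_{H^1}^2=\Lambda_\ell\|p\|^2$ on $\mathcal H_\ell$. Since $\Lambda_\ell\ge d$ for $\ell\ge1$, the Cauchy–Schwarz inequality gives
$$
\|p\|_\infty^2\le(1+D_k/d)\|p\|_{H^1}^2\qquad(p\in\mathcal P_k).
$$

**(H2)** On a great circle, $p\in\mathcal P_k$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its spherical gradient and Hessian have norms at most $k\|p\|_\infty$ and $k^2\|p\|_\infty$.

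**(H3)** The map $M\mapsto p=\langle M,x^{\otimes k}\rangle$ identifies the space $\mathcal T_k$ of traceless symmetric tensors with $\mathcal H_k$. The orthogonal group acts irreducibly on it, so every invariant quadratic form is a multiple of $\|M\|^2$. Evaluating at $p=x_1\cdots x_k$ gives
$$
\|p\|_{H^1}^2=\frac{k!\,\Lambda_k}{d(d+2)\cdots(d+2k-2)}\|M\|^2\asymp\frac d{N_k}\|M\|^2 .
$$

## C Detailed Proofs

### C.1 Proof of Theorem 4.1

Take $\gamma$ from Theorem 5.5. For large $d$ we have $\ell_0\in\mathcal K$, and at least $r_0/d$ neurons remain after the deletion in Mode I.

Apply Theorem 5.3 to $S$ with $\zeta=\gamma$. In Mode I, Theorem 5.2 and (5) give $cI\preceq J(0)J(0)^\top\preceq CI$. In Mode II, the same bounds follow from Theorem 5.3 applied to $Q$. The hypothesis of Theorem 5.4 thus holds with some $\mu=\mu(\ell_0,\alpha)$. For each $k$, define $\eta_k=\mu(k,\alpha)$ and take $A_k$ from Theorem 5.4. This choice does not require knowledge of $\ell_0$.

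By (T2), $\|w\|^2\le2n\sigma^2$ with probability at least $1-e^{-cn}$. Together with $\|\Sigma\|\le5$, this gives $\|y\|^2\le10n(\|f^*\|^2+\sigma^2)$. Theorem 5.4 and the assumption on $T$ now imply (8). Theorem 5.5 and a union bound complete the proof. ∎

### C.2 Proofs for Results in Section 5.2

**Proof of Theorem 5.1.** (a) A monomial involving a coordinate of $V$ vanishes on the cluster. For any other monomial, the signed sum over $\mathbf i$ is a product of $k-1$ sums, one for each block. Since $2(k-1)>k$, the monomial has degree zero or one in some block. The sum for that block vanishes by (2).

(b) Take $v,u_1,\dots,u_{k-1}$ as in (6), and consider
$$
\sum_{\mathbf i}(u_1)_{i_1}\cdots(u_{k-1})_{i_{k-1}}\,\partial_vp(z_{\mathbf i}).\tag{11}
$$
Because $u_t\perp\mathbf1$, a monomial of $\partial_vp$ contributes only if it involves every block. Since $\partial_vp$ has degree at most $k-1$, only its part that is linear in each block contributes. Writing $x^{(t)}$ for the component of $x$ in block $t$, this part is
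$$
k!\,\langle M,v\otimes x^{(1)}\otimes\dots\otimes x^{(k-1)}\rangle .
$$
By the last identity in (2), the sum (11) equals
$$
k!\,\big((k-1)(1-1/b)\big)^{-(k-1)/2}\langle M,v\otimes u_1\otimes\dots\otimes u_{k-1}\rangle .
$$
As $(u_1,\dots,u_{k-1})$ varies, the coefficient arrays in (11) are orthonormal. Bessel's inequality yields
$$
\sum_{\mathbf i}\big(\partial_vp(z_{\mathbf i})\big)^2\ge\frac{(k!)^2}{(k-1)^{k-1}}\sum_{u_1,\dots,u_{k-1}}\langle M,v\otimes u_1\otimes\dots\otimes u_{k-1}\rangle^2 .
$$
Every $v\in V$ is tangent to the sphere at every $z_{\mathbf i}$. To finish, sum over the basis of $V$ and use
$$
\|\mathbb P_WM\|^2=k!\sum_{v,u_1,\dots,u_{k-1}}\langle M,v\otimes u_1\otimes\dots\otimes u_{k-1}\rangle^2.\tag{12}
$$
∎

**Proof of Theorem 5.2.** Write $p=p_k+p_<$, where $p_k=\langle M,x^{\otimes k}\rangle$ with $M\in\mathcal T_k$, and $p_<\in\mathcal P_{k-1}$. Let $U_g=O_gU$ and $W_g=O_g^{\otimes k}W$. The dimension of $U$ is constant. Applying (T3) to the inner products between basis vectors of $U_1$ and $U_2$ gives
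$$
\Pr\big[\|\mathbb P_{U_1}\mathbb P_{U_2}\|>Cd^{-1/4}\big]\le Ce^{-c\sqrt d}.\tag{13}
$$

*Step 1: $\mathcal Q(p)\ge c\|p_k\|_{H^1}^2$.* Each tensor (6) corresponds to a product of $k$ distinct orthonormal coordinates, which is harmonic. Hence $W_g\subset\mathcal T_k$. By (H3), $\mathbb E\,\mathbb P_{W_g}=I/B$ on $\mathcal T_k$, where $B=N_k/\dim W$.

We check (9). A unit tensor $M_g\in W_g$ equals $\sqrt{k!}\operatorname{Sym}M_g'$ for a unit tensor $M_g'\in\mathbb R^d\otimes U_g^{\otimes(k-1)}$. Thus
$$
\langle M_1,M_2\rangle=\sum_\pi\langle M_1',\pi M_2'\rangle,
$$
where $\pi$ runs over the permutations of the $k$ factors. Each of $M_1'$ and $\pi M_2'$ has only one unrestricted factor. Since $k\ge3$, some factor is restricted to $U_1$ in the first tensor and to $U_2$ in the second. Each term therefore has absolute value at most $\|\mathbb P_{U_1}\mathbb P_{U_2}\|$. It follows that
$$
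\|\mathbb P_{W_1}\mathbb P_{W_2}\|\le k!\,\|\mathbb P_{U_1}\mathbb P_{U_2}\|,
$$
and (13) gives (9).

The choice of $b$ ensures $(1-2/b)^{k-1}\ge1-\alpha/4$, and $(1+\alpha)(1-\alpha/4)\ge1+\alpha/2$. For large $d$, consequently,
$$
\frac GB=\frac{m\,(d-(k-1)b)\,(1-2/b)^{k-1}}{N_k}\ge1+\frac\alpha3,\qquad\frac GB\asymp\frac m{m^*}.
$$
Proposition A.1, with $\zeta$ small in terms of $\alpha$, gives $\frac1G\sum_g\mathbb P_{W_g}\succeq(c/B)I$ on $\mathcal T_k$. Apply Theorem 5.1(b) to each $p\circ O_g$, and then use (H3):
$$
\mathcal Q(p)\ge\frac cG\sum_g\|\mathbb P_{W_g}M\|^2\ge\frac{cd}{N_k}\|M\|^2\ge c\|p_k\|_{H^1}^2 .
$$

*Step 2: $\mathcal Q(p_k)\le C\|p_k\|_{H^1}^2$.* Let $R_g=I\otimes\mathbb P_{U_g}^{\otimes(k-1)}$, a projection on $(\mathbb R^d)^{\otimes k}$. At a unit vector $q\in U_g$, the radial derivative of $p_k$ is $kp_k(q)$. Hence
$$
p_k(q)^2+\|\nabla_{\mathbb S}p_k(q)\|^2\le\|\nabla p_k(q)\|^2\le k^2\|R_gM\|^2 .
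$$
The $R_g$ satisfy (9), because $\|R_1R_2\|=\|\mathbb P_{U_1}\mathbb P_{U_2}\|^{k-1}$.

By (H3), the compression of $\mathbb ER_g$ to $\mathcal T_k$ equals $I/B'$ for some $B'$. Taking traces gives $1/B'\le Cd/N_k$. By (12), $\|\mathbb P_{W_g}M\|^2\le k!\|R_gM\|^2$, so $B'\le k!B\le k!G$. Add independent copies of the $R_g$ to obtain $k!G$ terms, which can only increase their sum. Proposition A.1 then gives
$$
\mathcal Q(p_k)\le\frac{k^2}G\sum_{g\le k!G}\|R_gM\|^2\le\frac{5k^2k!}{B'}\|M\|^2\le C\|p_k\|_{H^1}^2 .
$$

*Step 3: the lower degrees.* Equip $\mathcal P_{k-1}$ with the $H^1$ inner product. On this space $\mathcal Q$ is the average of $G$ i.i.d. forms, one for each cluster. Their mean is the identity, because each neuron is uniformly distributed. By (H1) and (H2), their norms are at most $C(1+D_{k-1}/d)\le Cd^{k-2}$. Since $G/d^{k-2}\ge cd\,m/m^*$, (T1) gives
$$
\tfrac12\|p_<\|_{H^1}^2\le\mathcal Q(p_<)\le\tfrac32\|p_<\|_{H^1}^2
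$$
for all $p_<$, with the required probability.

The upper bound of the theorem follows from $\mathcal Q(p)\le2\mathcal Q(p_k)+2\mathcal Q(p_<)$. For the lower bound, the three steps give
$$
\tfrac12\|p_<\|_{H^1}^2\le\mathcal Q(p_<)\le2\mathcal Q(p)+2\mathcal Q(p_k)\le C\mathcal Q(p).
$$
Adding this to Step 1 completes the proof. ∎

**Proof of Theorem 5.3.** Let $\Pi_i=\phi(x_i)\phi(x_i)^\top/r_0$ and $B=r_0$. Then $\|\Pi_1\Pi_2\|=|\langle\phi(x_1),\phi(x_2)\rangle|/r_0$. As a function of $x_1$, the normalized inner product lies in $\mathcal P_{\ell_0}$, is bounded by one, and has mean $1/r_0$. So (H2) and (T3) give (9), and Proposition A.1 gives the first part of (7).

For the trace we use the classical leave-one-out argument. Since $\zeta$ is arbitrary, relative error $O_\alpha(\sqrt\zeta)$ for small $\zeta$ suffices. If $n>r_0/\zeta$, all eigenvalues of $\Sigma$ are $1+O(\sqrt\zeta)$ by Proposition A.1, and we are done.

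Otherwise, add an independent point $x_{n+1}$ and put
$$
R_j=\Big(\sum_{i\le j}\phi(x_i)\phi(x_i)^\top+\zeta nI\Big)^{-1},\qquad g=\mathbb E\operatorname{tr}R_n,\qquad\xi=\phi(x_{n+1})^\top R_n\phi(x_{n+1}).
$$
By interlacing, adding or replacing one point changes $\operatorname{tr}R_n$ by at most $1/(\zeta n)$. By (T3), $\mathbb E|\operatorname{tr}R_n-g|=o(1)$, and $|\operatorname{tr}R_n-g|\le\zeta r_0/n$ with probability at least $1-2e^{-2\zeta^5r_0}$.

As a function of $x_{n+1}$, $\xi$ lies in $\mathcal P_{2\ell_0}$, is bounded by $1/\zeta$, and has mean $\operatorname{tr}R_n$. Hence $\mathbb E|\xi-g|=o(1)$ by (H2) and (T3). The Sherman–Morrison formula and exchangeability give
$$
(n+1)\,\mathbb E\frac\xi{1+\xi}=r_0-\zeta n\,\mathbb E\operatorname{tr}R_{n+1},
$$
and therefore
$$
\frac g{1+g}+\zeta g=\frac{r_0}n+o(1).
$$
Since $\zeta\le r_0/n\le1/(1+\alpha)$, we obtain first $g=O_\alpha(1)$ and then $g=(1+O_\alpha(\zeta))r_0/(n-r_0)$. Finally, $\Sigma\succeq\lambda I$ implies
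$$
\operatorname{tr}R_n\le\frac{\operatorname{tr}\Sigma^{-1}}n\le(1+\zeta/\lambda)\operatorname{tr}R_n .
$$
∎

**Proof of Theorem 5.4.** We use the local convergence argument of [4, 5]. In both modes $\theta(0)=0$; in Mode I this follows from Theorem 5.1(a). Let $\hat\theta$ be the least squares coefficient vector, and set
$$
e(\omega)=\Sigma^{1/2}(\theta(\omega)-\hat\theta),\qquad Z(\omega)=\Sigma^{1/2}J(\omega).
$$
Then $n\|e\|^2=\|f(S)-H_ky\|^2$, and the loss equals $\frac12\|e\|^2$ plus a constant. Also $\|e(0)\|\le\|y\|/\sqrt n$.

In Mode I, the block of $J$ belonging to neuron $r$ is $m^{-1/2}\big[\psi(q_r),\ (a_r/A)\,\mathrm D\psi(q_r)\big]$. By (H1), (H2) and the chain rule, the first two derivatives of $\psi$ on $\frac12\le\|q\|\le\frac32$ have norm at most $C_k\sqrt{1+r_0/d}\le C_k\sqrt{2m}$. Summing the squared changes of the blocks gives
$$
\|Z(\omega)-Z(0)\|\le C_k'\|\omega\|/A\qquad\text{for }\|\omega\|\le A/2 .
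$$
Let $\mathcal B$ be the ball $\|\omega\|\le4\mu^{-3/2}\|y\|/\sqrt n$. For large $A_k$, we have $\|Z(\omega)-Z(0)\|\le\mu^{3/2}/6$ on $\mathcal B$. In Mode II this bound is trivial.

Write $e_t=e(\omega_t)$. Suppose that $\omega_j\in\mathcal B$ and $\|e_j\|\le(1-\mu^2/2)^j\|e_0\|$ for all $j\le t$. The update is $\omega_{j+1}=\omega_j-\mu Z(\omega_j)^\top e_j$, and its length is at most $2\sqrt\mu\|e_j\|$. Summing the geometric series shows that $\omega_{t+1}\in\mathcal B$.

Let $\bar Z$ be the average of $Z$ over the segment from $\omega_t$ to $\omega_{t+1}$. Then
$$
e_{t+1}=\big(I-\mu\bar ZZ(\omega_t)^\top\big)e_t,\qquad\|\bar ZZ(\omega_t)^\top-Z(0)Z(0)^\top\|\le\frac\mu3+\frac{\mu^3}{36}\le\frac\mu2 .
$$
Since $\|I-\mu Z(0)Z(0)^\top\|\le1-\mu^2$, we get $\|e_{t+1}\|\le(1-\mu^2/2)\|e_t\|$. This closes the induction and proves the theorem. ∎

### C.3 Proofs of Theorem 4.2 and Corollary 4.3

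**Proof of Theorem 4.2.** (a) Give the coefficients of $f^*$ the prior $\mathcal N(0,\frac{\sigma^2}{\zeta n}I)$, with $\zeta$ small in terms of $\alpha$. The posterior is Gaussian with covariance $\frac{\sigma^2}n(\Sigma+\zeta I)^{-1}$. On the event (7), this matrix has norm at most $\sigma^2/(\lambda n)$ and trace at least
$$
\frac{1-\zeta}{1+\zeta/\lambda}\cdot\frac{\sigma^2r_0}{n-r_0}\ge\Big(1-\frac\alpha2\Big)\frac{\sigma^2r_0}{n-r_0}.
$$
By (T5) and (T2), every ball of squared radius $(1-\alpha)\sigma^2r_0/(n-r_0)$ has posterior mass at most $2e^{-cr_0}$. Moreover, $\|f^*\|^2\le2\sigma^2r_0/(\zeta n)$ with prior probability $1-o(1)$. Both claimed bounds therefore hold with joint probability $1-o(1)$, and averaging yields a fixed $f^*$.

(b) We count sign patterns, as in Maiorov's lower bounds for ridge functions [22]. Put $N=N_{\ell_0}$. For large $d$ we have $md\le(1-\alpha/2)N$. By homogeneity, the component of any network in $\mathcal H_{\ell_0}$ has a coefficient vector of the form
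$$
h=\sum_{r\le m}\pm\big(Y_{\ell_0j}(u_r)\big)_{j\le N},\qquad u_r\in\mathbb R^d .
$$
For each of the $2^m$ choices of signs, this is a polynomial map of degree $\ell_0$ in $md$ variables.

Fix an integer $K\ge2$. Let $\iota(h)_j$ be $\lfloor Kh_j\rfloor$, clipped to $\{0,\dots,K-1\}$. The vector $\iota(h)$ is determined by the signs of the $NK$ polynomials $h_j-i/K$ with $i\in[K]$. The bound in (T4) increases with $v$. Networks therefore realize at most $2^N(16e\ell_0K)^{(1-\alpha/2)N}$ values of $\iota(h)$.

Draw $g$ uniformly from $[0,1]^N$, so that $\iota(g)$ is uniform on $K^N$ values. If $\|g-h\|\le\sqrt N/K$, then
$$
\|\iota(g)-\iota(h)\|_1\le N+K\|g-h\|_1\le2N .
$$
There are at most $2^N\binom{3N}N\le16^N$ integer vectors of $\ell^1$ norm at most $2N$. The probability that some network has $\|g-h\|\le\sqrt N/K$ is thus at most $(512e\ell_0K^{-\alpha/2})^N$. This is at most $e^{-N}$ for a large constant $K$.

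The set of networks is closed under scaling, and $\|g\|\le\sqrt N$. Outside the exceptional event, the harmonic with coefficients $g/\|g\|$ is therefore at distance at least $1/K$ from every network.

(c) For fixed $Q$, the vector $h$ is linear in $m\le(1-\alpha/2)N$ variables, so the same estimate applies. Averaging over $Q$ and using Fubini's theorem yields a fixed target. ∎

**Proof of Corollary 4.3.** Take $m=\lceil(1+\alpha)D_k/d\rceil$. By Theorems 5.1(a) and 5.2, for large $d$ the map $(a,Q)\mapsto\sum_ra_r\psi(q_r)$ has a zero at which its differential is surjective. Its image contains a neighborhood of the origin and is closed under scaling, so the map is onto.

The coordinates of $\psi$ form a basis of $\mathcal P_k$. Hence every linear functional on $\mathcal P_k$ is a linear combination of at most $m$ point evaluations. Forms of degree $k$ embed in $\mathcal P_k$ by restriction to the sphere. Given a symmetric tensor $M$, extend the functional $\langle M',x^{\otimes k}\rangle\mapsto\langle M',M\rangle$ to $\mathcal P_k$. Its representation by point evaluations gives $M=\sum_{r\le m}a_rq_r^{\otimes k}$. Finally, $D_k\sim\binom{d+k-1}k$, and $\alpha$ is arbitrary. ∎

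## D Proofs for Channel Selection

**Proof of Theorem 5.5.** Put $\xi=\gamma/4$, and abbreviate the index $\ell_0$ by $*$. The constants $C_\alpha$ below depend only on $\alpha$. Define
$$
\mathrm{RSS}_k=\|y-f_k(S)\|^2,\qquad E_k=\|f_k(S)-H_ky\|^2 .
$$
For $k\le\ell_0$, let $h_k=(I-H_k)f^*(S)$, and let $u_k\in\mathcal P_k$ be the polynomial with $u_k(S)=H_kw$. The rank of $H_k$ is at most $D_k$, with equality for $k\le\ell_0$.

We claim that, with probability at least $1-e^{-cr_0}$, all of the following hold.

1. $\big|\|(I-H_*)w\|^2-\sigma^2(n-r_0)\big|\le\xi\sigma^2(n-r_0)$.
2. For $k>\ell_0$: $\|(H_k-H_*)w\|^2\le(1+\xi)\sigma^2(D_k-r_0)$.
3. For $k\le\ell_0$: $\|(H_*-H_k)w\|^2\ge\sigma^2(r_0-D_k)-\xi\sigma^2r_0$ and $\langle h_k,w\rangle^2\le\xi\sigma^2r_0\|h_k\|^2$.
4. For $k\le\ell_0$: $\|u_k\|^2\le(1+\xi)\sigma^2\operatorname{tr}\Sigma^{-1}/n$.

Each is an instance of (T2). In item 2, the numbers $D_k-r_0$ are distinct integers, all at least $r_0$ for large $d$. The failure probabilities therefore sum to at most $Ce^{-cr_0}$, for any $L$. In item 4, $\|u_k\|^2$ is a quadratic form in $w$ whose nonzero eigenvalues are those of $(n\Sigma_k)^{-1}$. Here $\Sigma_k$ is the principal submatrix of $\Sigma$ for $\mathcal P_k$. By interlacing, this form has norm at most $1/(\lambda n)$ and trace at most $\operatorname{tr}\Sigma^{-1}/n$. Since $\operatorname{tr}\Sigma^{-1}\ge r_0/5$, the claim follows.

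Let $\hat\sigma^2=\mathrm{RSS}_*/(n-(1+\gamma)r_0)$. We have $\mathrm{RSS}_*=\|(I-H_*)w\|^2+E_*$, and (8) gives $E_*\le\xi\sigma^2\min\{r_0,n-r_0\}$. Hence
$$
(1-\xi)\sigma^2\le\hat\sigma^2\le\frac{1+2\xi}{1-\gamma/\alpha}\,\sigma^2\le(1+C_\alpha\gamma)\sigma^2 .
$$
By (3), the selected degree $k=\hat\ell$ satisfies
$$
\mathrm{RSS}_k-\mathrm{RSS}_*\le(1+\gamma)\hat\sigma^2(r_0-D_k).\tag{14}
$$

Suppose that $k>\ell_0$. Then $\mathrm{RSS}_k\ge\|(I-H_k)w\|^2$, so item 2 gives
$$
\mathrm{RSS}_*-\mathrm{RSS}_k\le(1+2\xi)\sigma^2(D_k-r_0).
$$
This contradicts (14), because $(1+\gamma)(1-\xi)>1+2\xi$. Therefore $k\le\ell_0$.

The vector $h_k$ lies in the range of $H_*-H_k$. Orthogonal decomposition and item 3 give
$$
\begin{aligned}
\mathrm{RSS}_k-\mathrm{RSS}_*&=\|h_k+(H_*-H_k)w\|^2+E_k-E_*\\
&\ge\tfrac12\|h_k\|^2+E_k+\sigma^2(r_0-D_k)-4\xi\sigma^2r_0 .
\end{aligned}
$$
Comparing with (14), we find $\|h_k\|^2+E_k\le C_\alpha\gamma\sigma^2r_0$.

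The polynomial $f_k-f^*-u_k\in\mathcal P_{\ell_0}$ takes the values $(f_k(S)-H_ky)-h_k$ on $S$. Since $\Sigma\succeq\lambda I$, its squared $L^2$ norm is at most $C_\alpha\gamma\sigma^2r_0/n$. Item 4 and (7) now yield
$$
\|f_k-f^*\|\le\Big(\sqrt{(1+\xi)(1+\gamma)}+C_\alpha\sqrt\gamma\Big)\,\sigma\sqrt{\frac{r_0}{n-r_0}} .
$$
Choosing $\gamma$ small in terms of $\alpha$ proves (4). ∎

## E Further Related Works

Channel attention for regression in interpolation spaces, at fixed dimension, is studied in [30]. Precise risk asymptotics in polynomial scaling regimes are known for kernel ridge regression [21] and random feature ridge regression [11]. Those works fix the kernel or activation and do not train the first layer. The limit of the trace in Theorem 5.3 agrees with the Marchenko–Pastur law for spherical harmonics in [21]. Results related to Proposition A.1 include the extreme eigenvalues of random tensor matrices [19] and the limiting spectrum of random subsets of incoherent tight frames [20].

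## References

[1] Y. Yang. Shallow neural networks learn low-degree spherical polynomials with feature learning by learnable channel attention. arXiv:2512.20562, 2025.

[2] Y. Yang and P. Li. Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate. arXiv:2603.21062, 2026.

[3] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[4] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[5] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[7] S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

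[8] A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

[9] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Ann. Statist.*, 2022.

[10] E. Nichani, Y. Bai and J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. *NeurIPS*, 2022.

[11] H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.

[12] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.

[13] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 2015.

[14] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.

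[15] H. Theil. *Economic Forecasts and Policy*, 2nd ed. North-Holland, 1961.

[16] Y. Baraud, C. Giraud and S. Huet. Gaussian model selection with an unknown variance. *Ann. Statist.*, 2009.

[17] D. Eisenbud, M. Green and J. Harris. Cayley–Bacharach theorems and conjectures. *Bull. Amer. Math. Soc.*, 1996.

[18] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.

[19] D. Kogan, S. Nandy and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515, 2024.

[20] D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

[21] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

[22] V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.

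[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[26] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 1980.

[27] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[28] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[29] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

[30] Y. Yang and P. Li. Sharp generalization for nonparametric regression in interpolation space by shallow over-parameterized neural networks with channel attention. arXiv:2611.01642, 2026.
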